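# The worst-case order of secure observers for nonlinear systems under sensor attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a nonlinear system with $N$ sensors, $M$ of which are attacked, is commonly estimated with a combinatorially large bank of observers. We determine how far this bank can be reduced in the worst case, up to factors polynomial in $N$ and the state dimension. Suppose that the system is globally Lipschitz, and that every set of $R\le N-2M$ sensors has a globally Lipschitz, exponentially input-to-state stable observer. Let $K=\binom NM/\binom{N-R}{M}$. A bank of at most $NK$ observers then suffices. Conversely, there is such a system, with $O(N^2)$ states, for which $\Omega(K/\log 2K)$ observer states are needed merely to converge. This holds for every time-invariant observer that converges from all initial conditions, is ultimately bounded under bounded attacks, and tolerates vanishing errors in the read-out of its state. For deterministic switching observers that read their continuous states with finite precision, the same bound holds for the number of these states times the time needed to halve the error, and it is again tight. For $R=N-2M$, the largest value of $K$ is $(5/4)^N$ up to polynomial factors. The lower bounds use measured inputs that switch arbitrarily fast.

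## I. Introduction

When measurements travel over a network, an adversary may replace some of them by signals of its own choosing. Sensor redundancy keeps the state recoverable, but the estimator does not know which sensors to trust. This paper is about the number of estimator states that this ignorance costs.

For linear systems, $M$ attacks on $N$ sensors can be corrected exactly when every $N-2M$ sensors make the system observable [2], [3]. The estimator of [3] runs one observer for each set of $N-M$ and of $N-2M$ sensors. Its cost has been lowered by satisfiability solvers [4], switching [5] and set covers [6]. One partial observer per sensor is in fact enough, so that a system of order $n$ needs at most $nN$ estimator states [7]. What remains is a static decoding problem, which is NP-hard [8].

The picture is less complete for nonlinear systems. One observer per sensor is still enough if each sensor yields a uniformly observable subsystem [9], [10]. Without this structure, Chong, Sandberg and Hespanha [1] showed that the state can be reconstructed whenever every $N-2M$ sensors admit an input-to-state stable (ISS) observer. They use $\binom NM+\binom N{2M}$ observers, and the same architecture appears in discrete time [11] and with sampled measurements [12]. Reducing the number of observers and the time required is left open in [1]. NP-hardness does not settle the first question, since it concerns computation and already holds in the linear case, where few states suffice.

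In this paper, we answer the question in the worst case. We assume that the system is globally Lipschitz and that every $R\le N-2M$ sensors admit a globally Lipschitz, exponentially ISS observer. The governing quantity is $K=\binom NM/\binom{N-R}M$, the reciprocal of the probability that $R$ random sensors are all attack-free.

Section IV contains the main result. For some such system, a time-invariant observer with the convergence and boundedness properties of the bank in [1] needs $\Omega(K/\log 2K)$ states. No convergence rate or noise gain is prescribed, and the read-out may perform any computation. Deterministic switching logic that reads these states with finite precision can save states only by spending proportionally more time. Both statements rely on inputs of unrestricted bandwidth, which [1] allows. We know of no earlier superpolynomial lower bound on the order needed for convergence under sensor attacks.

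Section V gives an algorithm that matches these bounds up to polynomial factors. For $R=N-2M$ and $M=N/5$, it needs about $1.25^N$ observers, compared with about $1.96^N$ in [1]. The system behind the lower bounds is described in Section VI. The proofs are collected in the appendix.

## II. Preliminaries

- We write $[k]=\{1,\dots,k\}$, and $\#\mathcal J$ for the cardinality of $\mathcal J$. An $R$-set is a subset of $[N]$ with $R$ elements.
- The infinity norm is $|\cdot|$, and distances and Lipschitz constants refer to it. The distance to the empty set is $+\infty$.
- The vector of ones is $\mathbf 1$. The vectors $y_i$, $i\in\mathcal J$, are stacked as $y_{\mathcal J}$.
- The vector $[v]_a^b$ is obtained by clipping each entry of $v$ to $[a,b]$.
- A continuous function $\beta(r,t)$ is of class $\mathcal{KL}$ if it is strictly increasing in $r$, vanishes at $r=0$, and decreases to zero as $t\to\infty$.
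- Signals are measurable and locally bounded. A system is forward complete if its solutions exist on $[0,\infty)$ for all initial states and signals.
- A constant is *absolute* if it depends on no parameter of the problem.

## III. Problem statement

Consider the system

$$\dot x=f(x,w),\qquad y_i=h_i(x,w)+a_i,\quad i\in[N],\tag{1}$$

with state $x\in\mathbb R^n$, measured input $w$, vector outputs $y_i$ and unknown attack signals $a_i$. We call $a=(a_1,\dots,a_N)$ an *$M$-attack* if $a_i\equiv0$ outside a fixed set of at most $M$ sensors. Throughout, $M\ge1$ and $1\le R\le N-2M$.

**Assumption 1.** There are constants $c,L\ge1$ and $\lambda>0$ such that, for every $R$-set $\mathcal J$, some observer

$$\dot{\hat x}_{\mathcal J}=\hat f_{\mathcal J}(\hat x_{\mathcal J},y_{\mathcal J},w)\tag{2}$$

satisfies, for all initial states, signals and $t\ge0$,

$$|x(t)-\hat x_{\mathcal J}(t)|\le ce^{-\lambda t}|x(0)-\hat x_{\mathcal J}(0)|+c\sup_{s\in[0,t)}|a_{\mathcal J}(s)|.\tag{3}$$

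The maps $f$, $h_i$ and $\hat f_{\mathcal J}$ are continuous, and for each $w$ they are $L$-Lipschitz in their other arguments. □

For $R=N-2M$, this is the hypothesis of [1, Theorem 1], strengthened by exponential decay, a linear gain and global Lipschitz continuity. Our lower bounds therefore apply in the setting of [1]. Define

$$K:=\binom NM\Big/\binom{N-R}M=\binom NR\Big/\binom{N-M}R.\tag{4}$$

We allow any observer of the form

$$\dot z=G(z,y,w),\qquad\hat x=H(z+\delta,y,w),\qquad z\in\mathbb R^d,\tag{5}$$

where $d\ge1$ is the *order*. The map $G$ is continuous and locally Lipschitz in $z$, uniformly for bounded $(y,w)$. The map $H$ is arbitrary, and $\delta$ is an error made in reading $z$.

**Definition 1.** System (5) is a **secure observer** for (1) if the following hold.

(i) For all $x(0)$, $z(0)$, inputs, $M$-attacks and errors $\delta(t)\to0$, the solution exists for all $t\ge 0$ and $\hat x(t)-x(t)\to0$.

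(ii) For each $\rho>0$ there are $\beta\in\mathcal{KL}$ and $\rho'>0$ such that

$$|z(t)|\le\beta(|z(0)|,t)+\rho',\qquad t\ge0,\tag{6}$$

whenever $|x|$, $|w|$ and $|a|$ never exceed $\rho$. Here $a$ may act on any number of sensors. □

Property (ii) is a weak form of ISS with respect to the attacks. The error $\delta$ only prevents a discontinuous $H$ from exploiting infinite precision; for continuous $H$, our lower bound holds with $\delta\equiv0$. Under Assumption 1 with $R=N-2M$, the algorithm of [1] is a secure observer. Indeed, (3) gives (ii), and the proof of [1, Theorem 2] bounds the error by three attack-free estimation errors, which gives (i).

Definition 1 does not cover observers that need a particular initialization, a clock or a switching logic. The following class does.

**Definition 2.** A **supervised observer** of order $d\ge1$ and horizon $\tau$ consists of a state $z\in\mathbb R^d$, initially zero, and a deterministic supervisor with unlimited memory and computing power. The supervisor receives a guess $\hat x_0$ and acts at instants $0=t_0<t_1<\dots$. At $t_l$, it reads $y(t_l)$ and $w(t_l)$ exactly, and $z$ with an error of at most $\varepsilon$. Using everything read so far, it chooses

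- a continuous reset map, which is applied to $z$;
- the next instant $t_{l+1}$;
- a forward complete vector field $G$ as in (5), which drives $z$ until $t_{l+1}$.

For every sequence of readings, the instant $\tau$ is reached in finitely many steps, and the supervisor then returns $\hat x$. The observer **halves the error** if, for some $\varepsilon>0$, the bound $|x(0)-\hat x_0|\le1$ implies $|x(\tau)-\hat x|\le1/2$ for all inputs, $M$-attacks and reading errors. □

## IV. A necessary number of states for estimation under $M$ attacks

Our main result is the following.

**Theorem 1.** There are absolute constants $c,\lambda,L,C_0$ with the following property. For all $M\ge1$ and $1\le R\le N-2M$, there is a system (1) that satisfies Assumption 1 with these constants, has a scalar input and bounded trajectories, and has at most $C_0N^2$ states and components per sensor, for which:

(i) every secure observer has order

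$$d\ge\frac{K}{C_0\ln 2K};\tag{7}$$

(ii) every supervised observer that halves the error satisfies

$$d\,\tau\ge\frac{K}{C_0\ln 2K}.\tag{8}$$

□

Since $c$, $\lambda$ and $L$ are absolute, the system is not ill-conditioned. Anyone who knows $R$ honest sensors can halve the error with $O(N^2)$ states, in a time independent of $N$. The cost in (7) and (8) comes from not knowing which sensors are honest.

For $R=N-2M$ and $M=\lfloor\kappa N\rfloor$, with $0<\kappa<1/2$ fixed, Stirling's formula gives

$$\log_2K=N\big(-\kappa\log_2\kappa-(1-\kappa)\log_2(1-\kappa)-2\kappa\big)+O(\log N).$$

The coefficient of $N$ is positive, and has its maximum $\log_2(5/4)$ at $\kappa=1/5$. For every $M$, the binomial theorem gives $K\le(2M+1)4^{-M}\binom NM\le N(5/4)^N$. For general $R$, (4) gives $K\ge e^{MR/N}$. Additional redundancy thus leaves the worst-case order exponential as long as $M$ and $R$ are proportional to $N$.

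The proof rests on one observation. An observer of order $d$ responds to a rapidly switching input only through $d$ averages. We build a system in which the attacker can hide the state from all sensors, so that it must be inferred from the statistics of the input, and in which no small set of averages reveals it.

## V. Algorithm

We now show that Theorem 1 is tight up to polynomial factors. Let $\mathcal F$ be a family of $R$-sets such that every $M$-set is disjoint from some member of $\mathcal F$. One can take

$$\#\mathcal F\le\Big\lceil K\ln\binom NM\Big\rceil\le NK.$$

Indeed, a given $M$-set meets each of $F$ independent random $R$-sets with probability $(1-1/K)^F<e^{-F/K}$, and a union bound applies. Covering families were used for linear systems in [6], and the base $5/4$ arises from the same covering problem in exponential-time approximation [13].

The selection rule of [1] compares estimates with each other, and needs observers that $\mathcal F$ omits. We instead compare each estimate with the sensors, using monitoring signals in the manner of supervisory control [14]. Let $\lambda_1=\lambda\ln2/(2\ln2c)$. For each $\mathcal J\in\mathcal F$, run (2) together with the scalar filters

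$$\dot r_{\mathcal J,i}=-\lambda_1r_{\mathcal J,i}+|y_i-h_i(\hat x_{\mathcal J},w)|,\qquad i\in[N].\tag{9}$$

The estimate is chosen by

$$\pi_{\mathcal J}=\min_{\mathcal S\supset\mathcal J,\ \#\mathcal S=R+M}\ \sum_{i\in\mathcal S}r_{\mathcal J,i},\qquad\hat x=\hat x_{\hat{\mathcal J}},\quad\hat{\mathcal J}\in\arg\min_{\mathcal J\in\mathcal F}\pi_{\mathcal J}.\tag{10}$$

Computing $\pi_{\mathcal J}$ only requires finding the $M$ smallest filter values outside $\mathcal J$.

**Theorem 2.** Under Assumption 1, the algorithm (2), (9), (10) is a secure observer of order at most $NK(n+N)$. Moreover, for all signals and every $\mathcal I\subset[N]$ with $\#\mathcal I\le M$,

$$|x(t)-\hat x(t)|\le CN\Big(e^{-\lambda_1t}E+\sup_{s\le t}\max_{i\notin\mathcal I}|a_i(s)|+|\delta(t)|\Big).\tag{11}$$

Here $E$ is the largest of the numbers $|x(0)-\hat x_{\mathcal J}(0)|$ and $|r_{\mathcal J,i}(0)|$, and $C$ depends only on $c,\lambda,L$. □

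The middle term in (11) accounts for noise on the honest sensors. For $N=20$, $M=4$ and $R=12$, the algorithm uses at most 588 observers, where [1] uses 130,815.

Running the bank in batches, in the spirit of the switching schemes of [5], [6], shows that (8) is also tight.

**Proposition 1.** Under Assumption 1, for each $P\in[\#\mathcal F]$ there is a supervised observer that halves the error, with

$$d=n+P(n+N),\qquad\tau\le C\,\frac{\#\mathcal F}{P}\ln^2N,$$

where $C$ depends only on $c,\lambda,L$. □

## VI. Case study: a system that needs a large bank

We describe the system of Theorem 1. Let $k$ be the largest power of two not exceeding $K$, and put $q=2k^5$ and $Q=kq=2^m$.

The points $p\in\{-1,1\}^m$ are called *labels*, and we fix a bijection $p\mapsto(j(p),u(p))$ onto $[k]\times[q]$. The integers in $\mathcal W=[3Q]$ are called *symbols*. They are split into three *colours* $\mathcal W_1,\mathcal W_2,\mathcal W_3$ of $Q$ symbols each. Given a table $U:\mathcal W\times[k]\to[q]$, the symbol $\omega$ *feeds* the label $p$ if $U(\omega,j(p))=u(p)$.

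For a map $g:\mathcal W\to\mathbb R^d$, the label $p$ is *$g$-masked* if some probability vector $\gamma$ on $\mathcal W$, with positive entries, satisfies

$$\sum_\omega\gamma_\omega g(\omega)=\frac1{3Q}\sum_\omega g(\omega),\tag{12}$$

$$\sum_{\omega\in\mathcal W_\ell,\ \omega\text{ feeds }p}\gamma_\omega\ge0.32,\qquad\ell\in[3].\tag{13}$$

Almost all the weight then lies on symbols that feed $p$, and yet the average of $g$ equals its uniform average.

**Proposition 2.** There are $M$-sets $\mathcal I_1,\dots,\mathcal I_k$ and a table $U$ such that:

(a) every $R$-set is disjoint from $\mathcal I_j$ for fewer than $N$ indices $j$;

(b) for any two distinct labels, there is a colour in which no symbol feeds both;

(c) for every $d\ge1$ and every $g:\mathcal W\to\mathbb R^d$, the fraction of labels that are not $g$-masked is at most $3600\,d\ln(2k)/k$. □

Fix such sets and such a table. Fix also $\Gamma(1),\dots,\Gamma(q)\in\{-1,1\}^D$ with $|\Gamma(u)^T\Gamma(u')|\le D/1000$ for $u\ne u'$. By Hoeffding's inequality and a union bound, random vectors achieve this with $D=O(\ln q)=O(N)$.

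Let $F_\omega$ be the set of labels fed by $\omega$. For $\theta\in\mathbb R^m$ and $w\in\mathbb R$, define

$$\sigma(\theta)=[2\theta]_{-1}^1,\qquad\chi_\omega(w)=[1-|w-\omega|]_0^1,$$

$$\phi_\ell(\theta,w)=\sum_{\omega\in\mathcal W_\ell}\chi_\omega(w)\big[1-\operatorname{dist}(\sigma(\theta),F_\omega)\big]_0^1,\qquad\ell\in[3].$$

Note that $\sum_\omega\chi_\omega\le1$. If $\sigma(\theta)$ is a label, the last bracket is 1 when $\omega$ feeds this label and 0 otherwise.

The system has state $x=(\theta,b,\zeta)\in\mathbb R^m\times\mathbb R^3\times\mathbb R^{1+3ND}$ and is given by

$$\begin{aligned}&\dot\theta=-\theta+\sigma(\theta),\qquad\dot b=-b+\phi(\theta,w),\qquad\dot\zeta=-\zeta,\\&h_i(x)=\big(\alpha_i(x),\ \alpha_i(x)(\mathbf 1+\sigma(\theta)),\ \zeta\big),\end{aligned}\tag{14}$$

where

$$\alpha_i(x)=\Big[100\operatorname{dist}\big((\theta,b),\ \{p:i\notin\mathcal I_{j(p)}\}\times[0.3,1]^3\big)\Big]_0^1.$$

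Thus $\theta$ is a register of bistable elements that stores a label $p$, and $b_\ell$ records how often $p$ has recently been fed in colour $\ell$. While all three $b_\ell$ lie in $[0.3,1]$, only the $M$ sensors in $\mathcal I_{j(p)}$ see the label, and the attacker can silence them.

By (b), the label can still be inferred from the input. By (a), an observer that trusts $R$ sensors has fewer than $N$ columns of $U$ to monitor, whereas a secure observer has $k$. The measured states $\zeta$ only provide room for this monitoring, because (2) must have the same order as the system.

**Proposition 3.** System (14) satisfies Assumption 1 with $\lambda=1/2$ and absolute constants $c$ and $L$. □

## VII. Conclusions and future work

For globally Lipschitz systems satisfying Assumption 1, the worst-case order of a secure observer is $K$, up to factors polynomial in $N$ and $n$. The same holds for the product of order and halving time of a supervised observer. The bank of [1] can thus be shrunk by an exponential factor, but it cannot be made polynomial under the hypotheses of [1] alone.

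The lower bounds have large constants and are of asymptotic interest. They use vector sensors, a randomly constructed nonlinearity and arbitrarily fast inputs. They make no claim about Lur'e or input-affine systems, inputs of known bandwidth, or observers with secret randomness. Finding the optimal order in these cases is a natural next step.

## Appendix

### A. Proof of Theorem 1

Take system (14). Its trajectories are bounded, and its dimensions are $O(N^2)$ because $K\le2^N$. It satisfies Assumption 1 by Proposition 3.

A *slot with weights $\gamma$* is a time interval in which $w$ takes the values $1,\dots,3Q$ in this order, spending the fraction $\gamma_\omega>0$ of the interval at $\omega$. In particular, $w=1$ at the start of every slot. The slot *sustains* $p$ if (13) holds.

**Lemma 1.** Let $x(0)=(p,0.32\cdot\mathbf 1,0)$ for a label $p$. Let $w$ consist of slots of length at most $0.01$, and let those that do not sustain $p$ have total length at most $0.03$. Then $\theta\equiv p$, and some $M$-attack gives $y\equiv0$. □

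*Proof.* Clearly $\theta\equiv p$, $\zeta\equiv0$ and $b_\ell\le1$. A sustaining slot completed by time $t$ contributes at least $0.32e^{-0.01}\int_{\rm slot}e^{-(t-s)}ds$ to $b_\ell(t)$. The rest of $[0,t]$ has length at most $0.04$. Including the initial condition, we get

$$b_\ell(t)\ge0.32e^{-0.01}(1-0.04)>0.3.$$

Hence $h_i(x)\equiv0$ for $i\notin\mathcal I_{j(p)}$. Take $a_i=-h_i(x)$ for $i\in\mathcal I_{j(p)}$. ∎

The next lemma is the classical averaging argument.

**Lemma 2.** Let $G_\omega$, $\omega\in\mathcal W$, be locally Lipschitz vector fields with uniform average $\bar G$, and let $\bar z$ solve $\dot{\bar z}=\bar G(\bar z)$ on a compact interval. Divide the interval into slots of length $T_s$, such that the weights of the slot starting at $s$ satisfy (12) for $g(\omega)=G_\omega(\bar z(s))$. For each $\varepsilon>0$ there is $\varepsilon'>0$, independent of the weights, with the following property. If $T_s\le\varepsilon'$, every solution of $\dot z=G_{w(t)}(z)$ that is within $\varepsilon'$ of $\bar z$ at one of the endpoints exists on the whole interval and stays within $\varepsilon$ of $\bar z$. □

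*Proof.* The fields are bounded and Lipschitz on a compact neighbourhood of the path of $\bar z$. By (12), the integral of $G_{w(t)}(\bar z(t))-\bar G(\bar z(t))$ over a full slot is $O(T_s^2)$. Its integral over any subinterval is therefore $O(T_s)$, uniformly in the weights. Gronwall's inequality, applied forward or backward in time, gives the claim. ∎

**Part (i).** Suppose that a secure observer has $3600\,d\ln(2k)/k\le1/3$. Put $G_\omega(z)=G(z,0,\omega)$.

We first show that $\bar G$ has a zero, by a degree argument of Krasnosel'skii type [15]. For any $\mathcal W$-valued input, the output $y\equiv0$ results from $x(0)=0$ and $a_i=-h_i(x)$, $i\in[N]$. In this case $|x|,|w|,|a|\le3Q$. So (6) holds for $\dot z=G_{w(t)}(z)$, with the same $\beta$ and $\rho'$ for all such inputs. By Lemma 2 with uniform weights, (6) also holds for $\dot z=\bar G(z)$. Its flow $\Phi_t$ is thus defined for all $t\ge0$.

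By (6), the sphere $|z|=\rho'+1$ contains no equilibrium or periodic point of this flow. The maps $(\Phi_t(z)-z)/t$, extended by $\bar G(z)$ at $t=0$, therefore form a homotopy without zeros on the sphere. For large $t$ we have $|\Phi_t(z)|<|z|$ there, so the degree is that of $-z$, which is nonzero. Hence $\bar G(z^*)=0$ for some $z^*$.

Apply Proposition 2(c) to $g(\omega)=G_\omega(z^*)$. At least two thirds of the $Q\ge2$ labels are $g$-masked, hence at least two. Let $p$ be one of them, with weights $\gamma$.

We construct a solution converging to $z^*$ by backward integration, as in [16]. Put $\varepsilon_0=1$, and use Lemma 2 with $\bar z\equiv z^*$. For $l=0,1,\dots$, choose $0<\varepsilon_{l+1}\le\varepsilon_l/2$, and divide $[l,l+1]$ into slots with weights $\gamma$ and length at most $0.01$, such that

$$|z(l+1)-z^*|\le\varepsilon_{l+1}\ \Longrightarrow\ |z(t)-z^*|\le\varepsilon_l\ \text{ on }[l,l+1].$$

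The backward flow from time $l$ to time 0 maps the closed $\varepsilon_l$-ball about $z^*$ onto a nonempty compact set, and these sets are nested. Starting from a common point of them, we obtain $z(t)\to z^*$.

By Lemma 1, this solution occurs under an $M$-attack, with $\theta\equiv p$. Take $\delta=z^*-z$, which tends to zero. Then $\hat x(l)=H(z^*,0,1)$ at every integer time $l$. (If $H$ is continuous, take $\delta\equiv0$, so that $\hat x(l)$ tends to this value.) By Definition 1(i), the $\theta$-component of $H(z^*,0,1)$ equals $p$. The same reasoning applies to the second masked label, which is a contradiction.

Thus $d>k/(10800\ln2k)$, and (7) follows from $K/2<k\le K$.

**Part (ii).** Suppose that a supervised observer halves the error for some $\varepsilon>0$, and that $3600\,d\tau\ln(2k)/k\le0.01$.

Define a *nominal run* as follows. The supervisor receives $\hat x_0=(0,0.32\cdot\mathbf 1,0)$. At each of its instants it reads $y=0$, $w=1$ and a state $\bar z$. This state starts at zero, undergoes the chosen resets, and between instants follows the average over $\omega$ of the chosen fields $G(\cdot,0,\omega)$.

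The state $\bar z$ does not escape in finite time. Indeed, for a forward complete system with inputs in a compact set, the states reachable from a given point in bounded time form a bounded set [17, Proposition 5.1]. By Lemma 2, $\bar z$ stays in the closure of this set. The nominal run therefore determines finitely many instants, resets and fields, and an estimate $\hat x^*$.

Keep these instants, resets and fields fixed. Divide each interval between instants into slots of length at most $0.01$. To the slot starting at $s$, attach the map $g(\omega)=G(\bar z(s),0,\omega)$. By Lemma 2 and the continuity of the resets, the slots can be made so short that, for all weights satisfying (12), the actual state $z$ under $y\equiv0$ is within $\varepsilon$ of $\bar z$ at every reading.

For each label $p$, define an input by using weights that satisfy (12) and (13) in the slots where $p$ is $g$-masked, and uniform weights in the other slots. By Proposition 2(c), the total length of these other slots, averaged over $p$, is at most $0.01$. By Markov's inequality, it is at most $0.03$ for at least two thirds of the labels, hence for at least two.

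For each of these two labels, Lemma 1 gives a trajectory and an $M$-attack with $y\equiv0$ and $|x(0)-\hat x_0|=1$. Choose the reading errors so that the supervisor reads $\bar z$. By induction over the instants, it acts as in the nominal run, and returns $\hat x^*$ in both cases. The two labels are at distance 2, so one of the two errors is at least 1, which is a contradiction.

Thus $d\tau>k/(360000\ln2k)$, which gives (8). ∎

### B. Proof of Theorem 2

Here $C$ denotes constants that depend only on $c,\lambda,L$. Applying (3) with zero initial error, no attack and a constant input gives

$$\hat f_{\mathcal J}(\xi,h_{\mathcal J}(\xi,w),w)=f(\xi,w)\quad\text{for all }\xi,\ w,\ \mathcal J.\tag{15}$$

Let $\mathcal J'$ be any $R$-set and $\xi$ any locally absolutely continuous curve. Define its defect by

$$\varrho=|\dot\xi-\hat f_{\mathcal J'}(\xi,h_{\mathcal J'}(x,w),w)|.$$

Put $T=\ln(2c)/\lambda$. Compare $\xi$ with the attack-free observer for $\mathcal J'$ that starts from $\xi(s)$ at time $s$. By (3) and Gronwall's inequality, for $s\le t\le s+T$,

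$$|x(t)-\xi(t)|\le ce^{-\lambda(t-s)}|x(s)-\xi(s)|+e^{LT}\int_s^t\varrho.$$

The first coefficient equals $1/2$ at $t=s+T$. Iterating over intervals of length $T$, and using $\lambda_1\le(\ln2)/T$, we obtain with $c_1=4ce^{LT}$

$$|x(t)-\xi(t)|\le c_1e^{-\lambda_1t}|x(0)-\xi(0)|+c_1\int_0^te^{-\lambda_1(t-s)}\varrho(s)\,ds.\tag{16}$$

Fix $t$, and let $\nu$ be the supremum in (11). Take any $\mathcal J\in\mathcal F$, attacked or not, and let $\mathcal S$ attain $\pi_{\mathcal J}(t)$. Since $\#\mathcal S=R+M$, it contains an $R$-set $\mathcal J'$ disjoint from $\mathcal I$. This set need not belong to $\mathcal F$. For $\xi=\hat x_{\mathcal J}$, (15) gives on $[0,t]$

$$\varrho\le L|y_{\mathcal J}-h_{\mathcal J}(\xi,w)|+L|h_{\mathcal J'}(\xi,w)-h_{\mathcal J'}(x,w)|\le2L\sum_{i\in\mathcal S}|y_i-h_i(\xi,w)|+L\nu.$$

With (9) and (16), this yields

$$\begin{aligned}|x(t)-\hat x_{\mathcal J}(t)|\le{}&c_1e^{-\lambda_1t}\Big(|x(0)-\hat x_{\mathcal J}(0)|+2LN\max_i|r_{\mathcal J,i}(0)|\Big)\\&+2c_1L\,\pi_{\mathcal J}(t)+c_1L\nu/\lambda_1.\end{aligned}\tag{17}$$

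Next, let $\mathcal J^*\in\mathcal F$ be disjoint from $\mathcal I$. Since $N-M\ge R+M$, it lies in a set of $R+M$ sensors disjoint from $\mathcal I$. By (3), the residual of $\hat x_{\mathcal J^*}$ at each of these sensors is at most $\nu+Lc(e^{-\lambda s}E+\nu)$ at time $s\le t$. As $\lambda_1\le\lambda/2$, it follows that

$$\pi_{\mathcal J^*}(t)\le CN(e^{-\lambda_1t}E+\nu).\tag{18}$$

Reading errors change each $\pi_{\mathcal J}$ by at most $N|\delta|$, and each estimate by at most $|\delta|$. The selected set thus satisfies $\pi_{\hat{\mathcal J}}\le\pi_{\mathcal J^*}+2N|\delta|$. Combining this with (17) and (18) gives (11), and hence Definition 1(i).

Finally, suppose $|x|,|a|\le\rho$. By (3), each $|x-\hat x_{\mathcal J}|$ is at most $ce^{-\lambda t}(\rho+|\hat x_{\mathcal J}(0)|)+c\rho$. The stable linear filters (9) are driven by signals bounded by $\rho+L|x-\hat x_{\mathcal J}|$. This gives Definition 1(ii). ∎

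### C. Proof of Proposition 1

Split $\mathcal F$ into $n_B=\lceil\#\mathcal F/P\rceil$ batches of at most $P$ sets. The supervisor works in periods of length $T_1$. At the start of each period it holds $\xi$ and $\rho$ with $|x-\xi|\le\rho$, initially $\xi=\hat x_0$ and $\rho=1$. It resets the observers of the current batch and one open-loop copy of the system to $\xi$, and the filters (9) to zero.

At the end of the period, (17) shows that every $\mathcal J$ in the batch satisfies

$$|x-\hat x_{\mathcal J}|\le V_{\mathcal J}:=c_1e^{-\lambda_1T_1}\rho+2c_1L\pi_{\mathcal J}.$$

By (18), we can choose $T_1\le C\ln N$ such that $V_{\mathcal J}\le\rho/8$ whenever $\mathcal J$ is attack-free. The supervisor computes each $V_{\mathcal J}$ from its readings and proceeds as follows.

- If some computed value is at most $\rho/4$, it takes the reading of that $\hat x_{\mathcal J}$ as the new $\xi$, and halves $\rho$.
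- Otherwise, it takes the reading of the copy as the new $\xi$, multiplies $\rho$ by $2e^{LT_1}$, and moves to the next batch.

During $l$ periods, $\rho\ge2^{-l}$. For small enough $\varepsilon$, the reading errors therefore change all states and all $V_{\mathcal J}$ by at most $\rho/8$. Both rules then preserve $|x-\xi|\le\rho$, and a batch containing an attack-free set is never left. The second rule is thus used at most $n_B-1$ times. After $l$ periods, $\rho\le2^{-l}(4e^{LT_1})^{n_B-1}$, which is at most $1/2$ for a fixed $l\le Cn_B\ln N$. Take $\tau=lT_1$. ∎

### D. Proof of Proposition 2

**(a)** Choose the sets $\mathcal I_j$ independently and uniformly. By (4), a given $R$-set is disjoint from at least $N$ of them with probability at most $\binom kNK^{-N}\le1/N!$. Since $N\ge3$, there are fewer than $N!$ different $R$-sets, so some choice satisfies (a).

**(b)** Choose the entries of $U$ independently and uniformly. Two distinct labels with the same $j$ are never fed by a common symbol. Two labels with different $j$ have a common symbol in all three colours with probability at most $(Q/q^2)^3$. Hence (b) fails with probability at most

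$$\tfrac12Q^2(Q/q^2)^3=k^5/(2q)=1/4.$$

**(c)** We use the sign-pattern counting method of [18]. It relies on Warren's theorem [19]: if $n_p\ge n_v$, then $n_p$ real polynomials of degree at most 2 in $n_v$ variables take at most $(8en_p/n_v)^{n_v}$ sign patterns in $\{-1,1\}^{n_p}$.

If $2d+1>Q$, then $d\ge k$ and (c) is trivial. So let $2d+1\le Q$, and fix a colour $\ell$. Call a family $(A_p)$ of subsets of $\mathcal W_\ell$, indexed by the labels, *realizable* if there are a map $g:\mathcal W_\ell\to\mathbb R^d$ and affine functions $\varphi_p$ with

$$A_p=\{\omega:\varphi_p(g(\omega))<0\}.$$

Realizability does not depend on $U$. Adding a small positive constant to each $\varphi_p$ removes all zero values without changing $A_p$. The numbers $\varphi_p(g(\omega))$ are $Q^2$ quadratic polynomials in $Q(2d+1)$ variables. Hence there are at most $(8Q)^{3Qd}$ realizable families.

Let $\epsilon=1/50$. Call a family *large* if $\#A_p>\epsilon Q$ for at least $200\,dq\ln(8Q)$ labels. Call it *avoiding* if, for every $p$, no symbol in $A_p$ feeds $p$. Avoidance forbids the value $u(p)$ for the entry $U(\omega,j(p))$ whenever $\omega\in A_p$. By independence of the entries, a fixed large family is avoiding with probability at most

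$$\exp\Big(-\frac1q\sum_p\#A_p\Big)\le(8Q)^{-4Qd}.$$

Summing over families, colours and $d$, a large avoiding realizable family exists with probability at most $3\sum_{d\ge1}(8Q)^{-Qd}<1/4$. We can therefore fix a table that satisfies (b) and has no such family.

Now take any $g:\mathcal W\to\mathbb R^d$ and a colour $\ell$. Let $\bar g_\ell$ be the mean of $g$ over $\mathcal W_\ell$. Let $X$ be the convex hull of $g(\mathcal W_\ell)$, and $X_p$ the convex hull of the values at those symbols of $\mathcal W_\ell$ that feed $p$. Call $p$ *exposed* in colour $\ell$ if

$$\bar g_\ell\notin(1-\epsilon)X_p+\epsilon X.$$

Let $p$ be exposed, with $X_p\ne\emptyset$. Strict separation gives an affine function $\varphi$, normalized by $\min_X\varphi=0$, such that $\varphi(\bar g_\ell)<(1-\epsilon)\vartheta$, where $\vartheta=\min_{X_p}\varphi$. In particular $\vartheta>0$. By Markov's inequality, the set

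$$A_p=\{\omega\in\mathcal W_\ell:\varphi(g(\omega))<\vartheta\}$$

has more than $\epsilon Q$ elements, and none of them feeds $p$. Put $A_p=\mathcal W_\ell$ if $X_p=\emptyset$, and $A_p=\emptyset$ if $p$ is not exposed.

This family is realizable and avoiding, so it is not large. Since $8Q\le(2k)^6$, the fraction of labels exposed in at least one colour is at most

$$600\,d\ln(8Q)/k\le3600\,d\ln(2k)/k.$$

Let $p$ be any other label. Each colour then has a probability vector under which $g$ has mean $\bar g_\ell$, and which puts weight at least $1-\epsilon$ on symbols feeding $p$. Average the three vectors, and mix the result with the uniform vector in proportions $1-\epsilon$ and $\epsilon$. The new vector has positive entries and satisfies (12). It satisfies (13) because $(1-\epsilon)^2/3>0.32$. ∎

### E. Proof of Proposition 3

Fix an $R$-set $\mathcal J$. Put $\alpha=\max_{i\in\mathcal J}\alpha_i$ and $\mathcal P=\{p:\mathcal I_{j(p)}\cap\mathcal J=\emptyset\}$. Since distinct labels are at distance 2,

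$$\alpha(x)<1\ \Longrightarrow\ \operatorname{dist}(\theta,\mathcal P)<0.01\ \text{ and }\ b\in(0.29,1.01)^3.\tag{19}$$

By causality, it suffices to prove (3) for bounded $a_{\mathcal J}$, with the supremum replaced by $\nu=\sup_{t\ge0}|a_{\mathcal J}(t)|$.

**Step 1: the observer.** Write $\hat x=(\hat\theta,\hat b,\hat\zeta)$ and $e=\hat x-x$. Let $(Y_0,Y_1,Y_2)$ be the entrywise maximum of the $y_i$, $i\in\mathcal J$, partitioned as in (14). Put

$$A=[Y_0]_0^1,\qquad B=[Y_1-Y_0\mathbf 1]_{-1}^1,\qquad v=\hat\zeta-Y_2.$$

Since $\mathbf 1+\sigma(\theta)$ has nonnegative entries,

$$|A-\alpha(x)|\le\nu,\qquad|B-\alpha(x)\sigma(\theta)|\le2\nu,\qquad|v-e_\zeta|\le\nu.\tag{20}$$

In vectors of the size of $\zeta$, reserve one scalar entry with index 0. Reserve also a block of length $D$ for each pair $(j,\ell)$ with $\mathcal I_j\cap\mathcal J=\emptyset$ and $\ell\in[3]$. There is room for these blocks by Proposition 2(a). For $p\in\mathcal P$, define

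$$\hat s_\ell(p)=\frac1D\Gamma(u(p))^Tv_{j(p),\ell},\qquad\psi_p=\Big[100\big(\min_\ell\hat s_\ell(p)-0.27\big)\Big]_0^1.$$

With empty maxima equal to zero, define $\Delta\in\mathbb R^m$ and the mismatch $\mu$ by

$$\Delta_i=\max_{p\in\mathcal P,\,p_i=1}\psi_p-\max_{p\in\mathcal P,\,p_i=-1}\psi_p,\qquad\mu=\big|(A,B)-\alpha(\hat x)(1,\sigma(\hat\theta))\big|.$$

The observer is

$$\begin{aligned}\dot{\hat\theta}&=-\hat\theta+B+(1-A)\,\sigma(\hat\theta+7\Delta),\\\dot{\hat b}&=-\hat b+\phi(\hat\theta,w),\\\dot{\hat\zeta}_0&=-\hat\zeta_0+\Lambda\mu,\\\dot{\hat\zeta}_{j,\ell}&=-\hat\zeta_{j,\ell}+[v_0]_0^1\sum_{\omega\in\mathcal W_\ell}\chi_\omega(w)\,\Gamma(U(\omega,j)).\end{aligned}\tag{21}$$

Unreserved entries obey $\dot{\hat\zeta}=-\hat\zeta$. The absolute constant $\Lambda$ is chosen in Step 3.

Maxima, minima, clipping and convex combinations do not increase Lipschitz constants in the infinity norm, and all products in (14) and (21) have bounded factors. Hence $L$ is absolute.

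**Step 2: two error bounds.** Each of $e_\theta$, $e_b$, $e_{\zeta,0}$ and $e_{\zeta,j,\ell}$ obeys an equation $\dot e=-e+\text{forcing}$. The four forcing terms are bounded by $3$, $1$, $2\Lambda$ and $1$, respectively, and the third is nonnegative. In particular,

$$|e(t)|\le e^{-t}|e(0)|+3+2\Lambda.\tag{22}$$

Define

$$\eta=(1-\alpha(x))\,|\sigma(\hat\theta+7\Delta)-\sigma(\theta)|.$$

By (20), the four forcing terms are also bounded by

$$\eta+3\nu,\qquad2|e_\theta|,\qquad\Lambda\big(102|(e_\theta,e_b)|+2\nu\big),\qquad|e_{\zeta,0}|+\nu.$$

These bounds form a cascade of four stable linear filters. So there is $C_1\ge1$, depending only on $\Lambda$, such that

$$\eta=0\text{ on }[t_0,t)\ \Longrightarrow\ |e(t)|\le C_1\big(e^{-(t-t_0)/2}|e(t_0)|+\nu\big).\tag{23}$$

**Step 3: the observer finds the label.** The closed set

$$\Omega=\{x:\ 1/2\le|\theta_i|\le2\text{ for all }i,\ \ |b|\le2\}$$

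is forward invariant. Suppose that $x(0)\in\Omega$, that $\nu\le10^{-3}$, and that for all $t\ge0$

$$|e_\theta|\le4,\qquad|e_b|\le2,\qquad e_{\zeta,0}\ge-1,\qquad|e_{\zeta,j,\ell}|\le2.\tag{24}$$

We claim that $\eta(t)=0$ for $t\ge32$.

Along the trajectory, $\sigma(\theta)$ is a constant label $p$. If $p\notin\mathcal P$, then $\alpha(x)\equiv1$ by (19), and the claim holds. So let $p\in\mathcal P$. For each label $p'$, define the scores

$$s_\ell(p',t)=\int_0^te^{-(t-t')}\phi_\ell(p',w(t'))\,dt'.$$

*At any time, at most one label has all three scores above $1/4$.* To see this, take two labels and the colour given by Proposition 2(b). Add the scores of both labels in this colour to the scores of the first label in the other two colours. The integrands count each $\chi_\omega$ at most once, so these four scores sum to at most 1.

For $t\ge8$, we have $|b_\ell(t)-s_\ell(p,t)|\le2e^{-8}<0.001$. By (20), (21), (24) and the choice of $\Gamma$, we also have, for $t\ge8$ and $p'\in\mathcal P$,

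$$\Big|\hat s_\ell(p')-\int_0^te^{-(t-t')}[v_0(t')]_0^1\,\phi_\ell(p',w(t'))\,dt'\Big|\le2e^{-8}+\nu+10^{-3}\le0.003.$$

Consider a time $t\ge8$ with $\alpha(x(t))<1$. By (19), all scores of $p$ exceed $0.289$. Every other $p'\in\mathcal P$ thus has a score of at most $1/4$, so that $\min_\ell\hat s_\ell(p')\le0.253$ and $\psi_{p'}=0$. Therefore $\Delta=\psi_p\,p$. If, in addition, $v_0\ge1$ on $[t-8,t]$, then $\hat s_\ell(p)\ge0.289-e^{-8}-0.003>0.28$ for each $\ell$. In summary, at such a time,

$$\Delta=\psi_p\,p,\qquad\text{and }\psi_p=1\text{ if }v_0\ge1\text{ on }[t-8,t].\tag{25}$$

Put $\xi_i=p_i\hat\theta_i$. For $t\ge8$, (20), (21) and (25) give

$$\dot\xi_i\ge-\xi_i+\alpha(x)+(1-\alpha(x))\,[2\xi_i+14\psi_p]_{-1}^1-0.003.\tag{26}$$

The right side exceeds $0.24$ when $1/4\le\xi_i\le1/2$. Suppose that

$$\min_i\xi_i\ge1/4\quad\text{at some time in }[8,30].\tag{27}$$

Then $\min_i\xi_i\ge1/2$ for all $t\ge32$, and (25) gives $\eta=0$ there. It remains to prove (27). Let

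$$\mu_0=\big|\alpha(x)(1,p)-\alpha(\hat x)(1,\sigma(\hat\theta))\big|,$$

so that $|\mu-\mu_0|\le2\nu$.

*Case 1: $\mu_0\le1/4$ on $[8,16]$.* Suppose first that $\alpha(x)=1$ or $\alpha(\hat x)=1$ at some time in this interval. Then $\alpha(x)\ge3/4$ at that time, so $\alpha(\hat x)\,p_i\sigma_i(\hat\theta)\ge1/2$ for all $i$. This gives (27).

Otherwise, (19) applies to both $x$ and $\hat x$ throughout $[8,16]$. By continuity, $\sigma(\hat\theta)$ is a constant label $p'$ there. Hence

$$\hat b_\ell(16)-s_\ell(p',16)=e^{-8}\big(\hat b_\ell(8)-s_\ell(p',8)\big)<0.001.$$

All scores of $p'$ and of $p$ then exceed $0.289$ at time 16. So $p'=p$, and (27) holds.

*Case 2: $\mu_0(t_1)>1/4$ for some $t_1\in[8,16]$.* By (24), $|\hat\theta|\le6$ and $|\hat b|\le4$. The velocities of $\theta,b,\hat\theta,\hat b$ are thus bounded by absolute constants that do not involve $\Lambda$. Since $\mu_0$ is a Lipschitz function of these variables alone, there is an absolute $T_0\in(0,1]$, independent of $\Lambda$, such that $\mu\ge1/8$ on $[t_1,t_1+T_0]$.

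Choose $\Lambda=24e^{30}/T_0$. On $[17,30]$ we then have

$$e_{\zeta,0}\ge-1+\Lambda T_0e^{-30}/8=2,$$

and hence $v_0\ge1$. By (25), (26) and $\xi_i\ge-6$, it follows that $\dot\xi_i\ge-\xi_i+0.997$ on $[25,30]$. So $\xi_i(30)\ge0.997-7e^{-5}>1/4$, and (27) holds. The claim is proved.

**Step 4: the ISS estimate.** Put $\nu_0=\min\{10^{-3},1/(40C_1)\}$, and suppose first that $x(0)\in\Omega$. There are three cases.

If $\nu>\nu_0$, then (22) gives (3) with an absolute constant.

Next let $\nu\le\nu_0$ and $|e(0)|\le\nu_0$. As long as $|e|\le0.1$, we have $|v|<0.27$, so $\Delta=0$. By (19), also $\sigma(\hat\theta)=\sigma(\theta)$ whenever $\alpha(x)<1$. Thus $\eta=0$, and (23) gives $|e|\le0.05$. By continuity this persists for all time, and (23) gives (3).

Finally, let $\nu\le\nu_0<|e(0)|$, and put $t_0=\max\{0,\ln|e(0)|\}$. The constant bounds on the forcing terms in Step 2 show that (24) holds from $t_0$ on. Step 3, shifted by $t_0$, gives $\eta=0$ from $t_0+32$ on. Using (22) up to that time and (23) afterwards, we obtain

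$$|e(t)|\le e^{-t}|e(0)|+C_2\big(e^{-(t-t_0)/2}+\nu\big),\qquad t\ge0,$$

with $C_2$ absolute. Since $e^{t_0/2}\le|e(0)|/\nu_0$, this gives (3) with $\lambda=1/2$.

For a general initial state, (19) gives $\alpha(x)=1$, and hence $\eta=0$, until $x$ enters $\Omega$. So (23) applies up to the entry time, or for all time if $x$ never enters. Composing it with the estimate just proved, restarted at the entry time, gives (3) with an absolute constant $c$. ∎
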